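# THE PRICE OF ATOMS IN DISTRIBUTIONAL CONTROL: SHARP SAMPLE COMPLEXITY FOR ALL OBJECTIVES AT ONCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a fixed policy, the return distribution costs essentially no more samples than its mean, and the number $N$ of atoms enters at most logarithmically. We show that this fails in control when one dataset must serve all objectives simultaneously. The setting is a tabular discounted MDP with $n$ state-action pairs, effective horizon $\beta\ge2$, a generative model, history-dependent policies, and accuracy $\beta\epsilon$. Up to logarithms, the minimax sample complexity is $n\beta\epsilon^{-2}\min\{N,\epsilon^{-1}\}$ for all functionals of the $N$-atom return distribution with a fixed Lipschitz constant. For all law-invariant coherent risk measures with Wasserstein Lipschitz constant 2, it is $n\beta\epsilon^{-2}\min\{N,\epsilon^{-1/2}\}$. The first rate is already needed to report, for every Lipschitz utility, a near-optimal policy together with its mean return, although the policies alone cost only $n\beta\epsilon^{-2}$. The lower bounds allow adaptive sampling. They assume that $\epsilon$ is small, that $N-1$ is a large power of two or $N=\infty$, and that $n/\beta$ exceeds a constant multiple of the respective minimum. The upper bounds concern samples, not computation.

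**Key words.** Distributional reinforcement learning, risk measures, generative model, minimax lower bounds, complexity analysis.

**AMS subject classifications.** 68Q32, 68T05, 90C40, 62C20.

## 1. Introduction.

Distributional reinforcement learning [4] estimates the law of the return. Böck and Heitzinger [6] proved that speedy categorical policy evaluation needs essentially as many samples as its value-based counterpart, with the number of atoms appearing only in a logarithm. They also explained why their analysis does not carry over to control. Later work reached the minimax rate for evaluation [17, 19], so in that setting the distribution is statistically free.

In control, a main reason to learn distributions is that the attitude to risk can be chosen after the data have been seen. This calls for a guarantee that holds for all objectives on a single event. We determine what such a guarantee costs, up to logarithms, when the state space is sufficiently large and the accuracy sufficiently high.

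The cost grows *linearly* in the number of atoms until it saturates. Without a limit on the atoms, the exponent of $1/\epsilon$ is $5/2$ for Lipschitz coherent risk measures and $3$ for all Lipschitz objectives, compared with $2$ for the mean. The lower bounds hold for every algorithm, with one known deterministic reward function and two actions.

Section 2 fixes the setting and reviews earlier work, and Section 3 states the results. Sections 4 and 5 prove the lower and the upper bounds.

## 2. Background.

### 2.1. Return Distributions and Categorical Projection.

We consider a finite MDP $\langle\mathcal X,\mathcal A,r,p\rangle$ with $n=|\mathcal X\times\mathcal A|$, possibly random rewards in $[0,1]$, and discount factor $\gamma\in[1/2,1)$. Put $\beta:=1/(1-\gamma)$. Policies may be randomised and may depend on the whole history. The law of $Z=\sum_t\gamma^tR_t\in[0,\beta]$ under $\pi$, starting from $x$, is denoted by $\eta_\pi^x$.

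A *sample* is an independent draw of the reward and the next state at a chosen pair. A *sweep* consists of one sample at every pair. We write $\langle u,\mu\rangle:=\int u\,d\mu$.

Let $\ell_q(\mu,\nu):=\|F_\mu-F_\nu\|_{L^q}$, where $F_\mu$ is the distribution function. The cases $q=1,2,\infty$ are the Wasserstein, Cramér and Kolmogorov distances. For laws on $[0,\beta]$,

$$\ell_2^2\le\ell_1\le\sqrt\beta\,\ell_2\le\beta\,\ell_\infty .\tag{2.1}$$

Let $\Pi_N$ be the categorical projection onto $N$ equally spaced atoms $0=z_1<\dots<z_N=\beta$, see [18]. It replaces $F_\mu$ by its average between consecutive atoms, so it is nonexpansive in all three distances. Moreover, $\langle u,\Pi_N\mu\rangle=\langle\hat u,\mu\rangle$, where $\hat u$ interpolates $u$ linearly between the atoms. We allow $N=\infty$, with $\Pi_\infty$ the identity.

### 2.2. Objectives.

An objective is a real functional $\Psi$ of a law. A policy $\pi$ is *$\epsilon$-optimal* for $\Psi$ at $x$ if

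$$\Psi(\Pi_N\eta^x_\pi)\ge\sup_{\pi'}\Psi(\Pi_N\eta^x_{\pi'})-\beta\epsilon .$$

Thus $\epsilon$ is measured relative to the range of the return. With $G_\mu(z):=\int_{-\infty}^zF_\mu$, we define two classes.

- $\mathcal O_1$ consists of the functionals of laws on $[0,\beta]$ with $|\Psi(\mu)-\Psi(\nu)|\le2\sqrt\beta\,\ell_2(\mu,\nu)$.
- $\mathcal O_2$ consists of the functionals of compactly supported laws on $\mathbb R$ that are 2-Lipschitz in $\ell_1$ and *risk-averse*. The latter means that $G_\nu\le G_\mu$ implies $\Psi(\nu)\ge\Psi(\mu)$.

By (2.1), $\mathcal O_2\subseteq\mathcal O_1$ after restriction. Let $\mathcal U_1$ be the nondecreasing 2-Lipschitz functions on $\mathbb R$, and let $\mathcal U_2$ be the concave ones among them. Expected utilities $\langle u,\cdot\rangle$ with $u\in\mathcal U_k$, and their finite minima, belong to $\mathcal O_k$.

We call $\Psi$ *coherent* if, as a functional of bounded random variables, it is monotone and concave and satisfies $\Psi(\lambda Z+t)=\lambda\Psi(Z)+t$ for $\lambda>0$. Then $-\Psi$ is a law-invariant coherent risk measure. Every coherent $\Psi$ that is 2-Lipschitz in $\ell_1$ belongs to $\mathcal O_2$ [11, Section 4.5].

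### 2.3. Known Sample Complexities.

In our normalisation, control of the mean has minimax sample complexity $\tilde\Theta(n\beta/\epsilon^2)$ [1, 23]. The same rate holds for distributional policy evaluation in Wasserstein distance at sufficiently high accuracy [17, 19]. Guarantees for a given static risk measure are proved in [2, 9], and classes of utilities are studied with a generative model in [15].

Two results on simultaneous guarantees are closest to ours. Wang [22] uses chaining to obtain policies for all convex combinations of known reward functions from one dataset. In reward-free learning [13], serving *all reward functions* costs an additional factor $|\mathcal X|$, because rewards can probe individual transition probabilities.

Our lower bound also ends by decoding transition probabilities. Here, however, the reward function is fixed, and an objective sees only the law of one scalar. The additional factor is therefore set by the resolution of that law and does not grow with $|\mathcal X|$.

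## 3. Distributional Control for All Objectives.

For $k\in\{1,2\}$, define

$$d_k:=\min\{N,\epsilon^{-1/k}\}.$$

A learner draws samples, possibly adaptively, and then answers requests without further samples. We consider three tasks.

- **(A)** For every $u\in\mathcal U_k$, return an $\epsilon$-optimal policy for $\langle u,\cdot\rangle$, and estimate the mean return of that policy to within $\beta\epsilon$.
- **(B)** For all $u,u'\in\mathcal U_k$, return an $\epsilon$-optimal policy for $\min\{\langle u,\cdot\rangle,\langle u',\cdot\rangle\}$.
- **(C)** For every coherent $\Psi\in\mathcal O_2$, return an $\epsilon$-optimal policy. Here $k=2$.

The learner *solves* a task if, for every MDP with at most $n$ pairs and every initial state, all its answers for that state are correct simultaneously with probability at least $3/4$.

The next assumption is used only for the lower bound. In it, $C_0$ is a sufficiently large absolute constant.

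**ASSUMPTION 1.** *We have $\epsilon\le1/C_0$ and $n\ge C_0\beta d_k$. Either $N=\infty$, or $N-1$ is a power of two and $N\ge C_0$.*

**THEOREM 3.1.** *Under Assumption 1, every learner that solves (A), (B) or (C) needs at least*

$$c\,\frac{n\beta d_k}{\epsilon^2}$$

*samples, where $c>0$ is an absolute constant. This holds even for MDPs with two actions and known deterministic rewards.*

For the upper bounds, let $\epsilon,\delta\in(0,1)$, $2\le N\le\infty$, and $L:=\log(2n\beta/(\epsilon\delta))$.

**THEOREM 3.2.** *From $O(\beta d_kL^5/\epsilon^2)$ sweeps, one can compute for every state $x$ a finite catalogue of pairs $(\pi,\mu)$ of policies and laws. With probability at least $1-\delta$, the following hold for all $x$.*

1. *Every entry satisfies $\ell_2(\eta_\pi^x,\mu)\le\sqrt\beta\,\epsilon$.*
2. *For every $\Psi\in\mathcal O_k$, the policy of an entry maximising $\Psi(\Pi_N\mu)$ is $\epsilon$-optimal for $\Psi$ at $x$.*

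The catalogue solves all three tasks, so the bounds match.

**COROLLARY 3.3.** *Under Assumption 1, each of (A), (B), (C), and the task of returning $\epsilon$-optimal policies for all of $\mathcal O_k$, has minimax sample complexity $\tilde\Theta(n\beta d_k/\epsilon^2)$.*

The proof of Theorem 3.2 also gives a baseline for comparison.

**PROPOSITION 3.4.** *With probability at least $1-\delta$, $O(\beta L^5/\epsilon^2)$ sweeps suffice to find $\epsilon$-optimal policies at all states in either of the following cases:*

1. *for one objective in $\mathcal O_1$ fixed in advance;*
2. *simultaneously for all objectives $\sup_{u\in U}\langle u,\cdot\rangle$ with $U\subseteq\mathcal U_1$.*

The second case includes expected utilities and spectral risk measures with spectrum at most 2. For $N=\infty$ and absolute accuracy $\varepsilon=\beta\epsilon$, the rates under Assumption 1 are as follows, up to logarithms.

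| Required from one dataset | Samples |
|---|---|
| A policy for the mean | $n\beta^3/\varepsilon^2$ |
| Policies for all utilities in $\mathcal U_1$ | $n\beta^3/\varepsilon^2$ |
| Policies for all coherent objectives in $\mathcal O_2$ | $n\beta^{7/2}/\varepsilon^{5/2}$ |
| Policies for all utilities in $\mathcal U_1$, with their return distributions in $\ell_1$ | $n\beta^4/\varepsilon^3$ |
| Policies for all of $\mathcal O_1$ | $n\beta^4/\varepsilon^3$ |

The second and fourth rows differ only in whether the distribution has to be reported. The gap arises because the optimal value is Lipschitz in the utility, while the law of the optimal return is not. A perturbation of relative size $O(\epsilon)$ can prescribe about $d_k$ binary decisions independently, and each decision changes a conditional mean by a constant fraction of $\beta$.

## 4. Analysis: the Lower Bound.

Fix a power of two $m$ with $2048m\le N-1$ and a number $\alpha\in(0,1/2]$. Both are chosen in Step 6. Put $y_*:=256$ and $\sigma:=1/32$, and measure returns in the coordinate

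$$y=y_*(2z/\beta-1)\in[-y_*,y_*].$$

For finite $N$, every multiple of $1/(4m)$ in this interval is an atom. A utility $u(y)$ corresponds to the utility $\frac{\beta}{2y_*}u(y(z))$, which has the same slopes. Coherent functionals commute with the change of coordinate. The accuracy $\beta\epsilon$ becomes $2y_*\epsilon$.

### 4.1. Step 1: Utilities and Lotteries.

Enumerate the $2m$ odd multiples of $1/(4m)$ in $(0,1)$ as $c_{j,+},c_{j,-}$, $1\le j\le m$. We call them *marks*. Given $s\in\{\pm1\}^m$, the marks $c_{j,-s_j}$ are called *penalised*.

Let $h(y):=(k-1)y(1-y)$. Let $h_s$ vanish outside $(0,1)$ and interpolate linearly the values

$$h_s(c)=h(c)-(4m)^{-k}\,\mathbb 1\{c\text{ is penalised}\},\qquad c\in\tfrac1{4m}\mathbb Z\cap[0,1].$$

For $k=1$, its slopes are $0$ or $\pm1$. For $k=2$, the value at a penalised mark lies on the chord through its two neighbours. Hence $h_s$ is the interpolant of $y(1-y)$ at the remaining points, and it is concave on $[0,1]$. In both cases $h_s$ is 1-Lipschitz. Define

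$$v_s(y):=\sigma\Big(\frac{h_s(y)}{128}-\operatorname{dist}(y,[0,1])\Big),\qquad u_s(y):=y+v_s(y).$$

Then $|v_s'|\le\sigma$, and $v_s$ is concave on $\mathbb R$ if $k=2$. Thus $u_s\in\mathcal U_k$. All kinks of $u_s$ are atoms, so $\Pi_N$ does not change its expectation.

For $a\in\{\pm1\}$, put $e_a:=\sigma(9+4a)/32$, and let $\bar e:=9\sigma/32$. For $c$ a mark or $0$, the lottery $\Lambda(c,a)$ puts

- mass $1/32$ on $c$,
- mass $w_-:=(2+a)/8+h(c)/4096$ on $-1$,
- mass $w_+:=e_a+w_--c/32$ on $+1$,

and the remaining mass on $0$. The three masses sum to less than one, $w_+\ge3/32$, and the mean is $e_a$.

The lottery will be played after a random delay, and discounting will rescale it. Without further care this would erase the position of the mark. The next lemma shows that the kink of $u_s$ at $1$ forces the agent to undo the rescaling.

**LEMMA 4.1.** *For $X\sim\Lambda(c,a)$ and $\lambda>0$,*

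$$\mathbb E\,u_s(\lambda X)\le\sigma\left(\frac1{32}-\frac{|\lambda-1|}{64}-\frac{\mathbb 1\{c\text{ is penalised}\}}{4096\,(4m)^k}\right),$$

*with equality at $\lambda=1$.*

*Proof.* By the definitions,

$$\frac{\mathbb E\,u_s(\lambda X)}{\sigma}=\lambda\Big(\frac1{32}-\frac{h(c)}{4096}\Big)-w_+(\lambda-1)_+-\frac{(\lambda c-1)_+}{32}+\frac{\mathbb E\,h_s(\lambda X)}{128}.$$

At $\lambda=1$, the last term is $h_s(c)/4096$, which gives the equality. That term is $1/128$-Lipschitz in $\lambda$, and $0\le h(c)\le1/4$. For $\lambda<1$, the slope of the right-hand side is therefore at least $\frac1{32}-\frac1{16384}-\frac1{128}\ge\frac1{64}$. For $\lambda>1$, it is at most $\frac1{32}-\frac3{32}+\frac1{128}\le-\frac1{64}$. ∎

### 4.2. Step 2: The Environments.

Every state has a label in $[-y_*,y_*]$, and non-absorbing states have label $0$. A transition into a state with label $y$ pays $(1+y/y_*)/2$. If the transition at time $t\ge0$ first enters an absorbing state, with label $y$, then the return in our coordinate is $\gamma^ty$.

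Let $t_*$ be the power of two in $[\beta,2\beta)$, and put

$$D:=1+\log_2t_*,\qquad q:=\min\{1,4/\beta\},\qquad n_0:=\lfloor n/8\rfloor .$$

The unknown parameter is $(\omega^1,\dots,\omega^{n_0})$, with $\omega^l\in\{\pm1\}^m$. There are two actions, and they differ only inside the selectors described below.

**Start states.** Start state $l$ leads, with probability $1/3$ each, to an absorbing state with label $-y_*$, to one with label $y_*$, or to waiting state $l$.

**Waiting states.** Waiting state $l$ is left with probability $q$ at each step. On leaving, the process enters selector $0$ with probability $1/2$. It enters selector $(j,b)$, where $1\le j\le m$ and $b\in\{\pm1\}$, with probability

$$p_{j,b}=\frac{1+b\alpha\omega^l_j}{4m}.$$

**Selectors.** The selectors are shared by all $l$. Each is a deterministic binary tree of depth $D$, in which the agent picks a leaf $(a,t)\in\{\pm1\}\times\{1,\dots,t_*\}$. The leaf leads to an absorbing state with random label $\gamma^{-(t+D+1)}X$. Here $X\sim\Lambda(0,a)$ in selector $0$, and $X\sim\Lambda(c_{j,ab},a)$ in selector $(j,b)$.

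The labels are admissible, because $t_*+D+1\le4\beta$ and $\gamma^{4\beta}\ge4^{-4}=1/y_*$. The selectors and absorbing states contribute $O(m\beta)$ pairs. If $m\le d_k$, Assumption 1 therefore ensures that there are at most $n$ pairs.

Fix a start state $l$ and write $\omega=\omega^l$. Every return law has the form

$$\tfrac13\big(\delta_{-y_*}+\delta_{y_*}+\nu_\pi\big),\tag{4.1}$$

where $\nu_\pi$ is the law conditional on entering the waiting state. Let $\tau\ge1$ be the time of the transition that leaves this state. Leaf $(a,t)$ then yields the return $\lambda X$ with $\lambda=\gamma^{\tau-t}$.

We call the arrival *timely* if $\tau\le t_*$, in which case $\lambda=1$ is available. A late arrival has probability $(1-q)^{t_*}\le e^{-4}<1/50$. After it, every leaf has $\lambda<1$ and mean $\lambda e_a\in[0,\sigma/2]$.

### 4.3. Step 3: Coherent Objectives.

The two outer atoms in (4.1) allow a coherent functional to imitate an expected utility. The construction is a homogeneous version of the optimised certainty equivalent [5].

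**LEMMA 4.2.** *Let $v$ be concave on $[-y_*,y_*]$, with $|v'|\le1/8$ and $|v|\le y_*/8$. There is a coherent $\Psi_v\in\mathcal O_2$ such that, for every law $\nu$ on this interval,*

$$\Psi_v\big(\tfrac13(\delta_{-y_*}+\delta_{y_*}+\nu)\big)=\tfrac13\big(\langle y+v,\nu\rangle-y_*\big).$$

*Proof.* On $[-y_*,y_*]$, set

$$f(y):=y+v(y)-\tfrac13\big(y_*+v(y_*)+v(-y_*)\big).$$

Continue $f$ with slope $2$ on the left and slope $0$ on the right. Then $f\in\mathcal U_2$ and $f(y)\le y$ everywhere. Define

$$\Psi_v(Y):=\sup_{t\in\mathbb R,\ \lambda>0}\Big\{t+\lambda\,\mathbb E f\Big(\frac{Y-t}\lambda\Big)\Big\}\le\mathbb E\,Y .$$

This is a finite supremum of expected utilities from $\mathcal U_2$, so it is monotone and belongs to $\mathcal O_2$. The expression in braces is jointly concave in $(t,\lambda,Y)$, so $\Psi_v$ is concave. A substitution in $(t,\lambda)$ shows that $\Psi_v$ commutes with increasing affine maps. Hence it is coherent.

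Now let $Y$ have the law in the statement. The claimed value equals $\mathbb Ef(Y)$, so we must show that $(t,\lambda)=(0,1)$ is optimal. On the three components of the mixture, let $\xi$ equal $\xi_-$, $\xi_+$ and $1+v'(Y)$, respectively. Here $v'$ is a one-sided derivative, and

$$\xi_-+\xi_+=2-\langle v',\nu\rangle,\qquad \xi_--\xi_+=1+\langle yv'-v,\nu\rangle/y_* .$$

These equations say that $\mathbb E\xi=1$ and $\mathbb E[\xi Y]=\mathbb Ef(Y)$. They also give $|\xi_--\frac32|\le\frac3{16}$ and $|\xi_+-\frac12|\le\frac3{16}$. Thus $\xi_-\in[\frac98,2]$ and $\xi_+\in[0,\frac78]$, and $\xi$ is a supergradient of $f$ at $Y$. Consequently,

$$t+\lambda\mathbb Ef\Big(\frac{Y-t}\lambda\Big)\le t+\lambda\mathbb E[f(Y)-\xi Y]+\mathbb E[\xi(Y-t)]=\mathbb Ef(Y).\qquad∎$$

### 4.4. Step 4: A Common Reduction.

**LEMMA 4.3.** *Correct answers to any of (A), (B), (C) provide, for every $s\in\{\pm1\}^m$, a policy $\pi$ and a number $\hat y$ such that*

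$$\max_{\pi'}\langle u_s,\nu_{\pi'}\rangle-\langle u_s,\nu_\pi\rangle\le C_1\epsilon,\qquad|\langle y,\nu_\pi\rangle-\hat y|\le C_1\epsilon,\tag{4.2}$$

*where $C_1:=6y_*/\sigma$. The requests do not depend on $\omega$.*

*Proof.* For (A), request $u_s$ and use (4.1).

For the other tasks, let $v_s^\pm:=v_s\pm\sigma(y-\bar e)$. In (B), request the two utilities $y+v_s^\pm\in\mathcal U_k$, shifted by constants that cancel the contributions of the outer atoms. In (C), the functions $v_s^\pm$ satisfy the hypotheses of Lemma 4.2, and we request the coherent functional $\min\{\Psi_{v_s^+},\Psi_{v_s^-}\}$.

The projection $\Pi_N$ fixes the outer atoms and preserves the integrals of $y+v_s^\pm$. In both tasks, the objective therefore equals, up to an additive constant,

$$\tfrac13\Big(\langle u_s,\nu_\pi\rangle-\sigma\,|\langle y,\nu_\pi\rangle-\bar e|\Big).$$

Thus (4.2) follows with $\hat y=\bar e$, provided that some maximiser of $\langle u_s,\nu_\pi\rangle$ has $\langle y,\nu_\pi\rangle=\bar e$.

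By Lemma 4.1, the following policies are maximisers. After a timely arrival, choose $t=\tau$. Take $a=bs_j$ in selector $(j,b)$, and a random sign with any mean $\bar a\in[-1,1]$ in selector $0$. After a late arrival, choose a fixed best leaf. For these policies,

$$\langle y,\nu_\pi\rangle-\bar e=\mathbb P(\tau\le t_*)\,\frac\sigma{16}\Big(\bar a+\frac{\alpha\,\omega\cdot s}{m}\Big)+\zeta,$$

where the late contribution $\zeta$ does not depend on $\bar a$ and satisfies $|\zeta|\le\sigma/100$. Since $\alpha\le1/2$, the right-hand side is negative at $\bar a=-1$ and positive at $\bar a=1$. It vanishes in between. ∎

### 4.5. Step 5: Decoding.

**LEMMA 4.4.** *From $(\pi,\hat y)$ satisfying (4.2), one can compute a number $\chi(s)$, without knowing $\omega$, such that*

$$\Big|\chi(s)-\frac{\omega\cdot s}m\Big|\le C_2\Big(m^k\epsilon+\frac\epsilon\alpha\Big)+\frac2{25},$$

*where $C_2\ge1$ is an absolute constant.*

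*Proof.* Let $g_0$ and $g_{j,b}$ be the mean returns under $\pi$, conditional on entering the respective selector. The selector is independent of $\tau$ and of the earlier history. These numbers can therefore be computed from $\pi$ and the known part of the MDP. We have

$$\langle y,\nu_\pi\rangle=\bar g+\frac\alpha{4m}\sum_j\omega_j(g_{j,+}-g_{j,-}),\qquad\bar g:=\frac{g_0}2+\frac1{4m}\sum_{j,b}g_{j,b}.\tag{4.3}$$

Given the selector and $\tau$, let $\rho\ge0$ be the difference in expected $u_s$ between a best leaf and the chosen one. The first inequality of (4.2) says that $\mathbb E\rho\le C_1\epsilon$, conditional on entering the waiting state.

After a timely arrival in selector $(j,b)$, the chosen mark is penalised exactly when $a\ne bs_j$. Lemma 4.1 gives

$$|\lambda e_a-e_{bs_j}|\le\sigma\big(|\lambda-1|+\mathbb 1\{a\ne bs_j\}\big)\le4096\,(4m)^k\rho .$$

After a late arrival, the left-hand side is at most $\sigma/2$. Since $p_{j,b}\ge1/(8m)$, it follows that

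$$\frac1m\sum_{j,b}|g_{j,b}-e_{bs_j}|\le8\cdot4096\,(4m)^kC_1\epsilon+\frac\sigma{50}.\tag{4.4}$$

Set $\chi(s):=16(\hat y-\bar g)/(\sigma\alpha)$, and note that $e_{s_j}-e_{-s_j}=\sigma s_j/4$. By (4.2) and (4.3), the error of $\chi(s)$ is at most $16C_1\epsilon/(\sigma\alpha)$ plus $4/\sigma$ times the right-hand side of (4.4). ∎

### 4.6. Step 6: Proof of Theorem 3.1.

Choose $\alpha:=50C_2\epsilon$. Let $m$ be the largest power of two with $m^k\le1/\alpha$ and $2048m\le N-1$. Under Assumption 1, we have $\alpha\le1/2$ and $c'd_k\le m\le d_k$ for an absolute constant $c'>0$. The error in Lemma 4.4 is then at most $3/25<1/8$.

For each start state $l$, let $\hat\omega^l$ maximise $\chi$. If all answers for this state are correct, then $\omega^l\cdot\hat\omega^l\ge3m/4$, so at most $m/8$ coordinates are wrong. The expected fraction of wrong coordinates is thus at most $1/8+1/4=3/8$.

We finish with Assouad's argument [21]. Suppose that the learner draws at most $T$ samples, of which $T_l$ are at waiting state $l$. Flipping $\omega_j^l$ affects only these samples. The Kullback-Leibler divergence for one of them is

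$$\frac{q\alpha}{2m}\log\frac{1+\alpha}{1-\alpha}\le\frac{2q\alpha^2}m .$$

By the chain rule, the divergence between the two laws of the whole interaction is at most $2q\alpha^2\,\mathbb ET_l/m$.

Average over a uniform parameter and a uniform coordinate $(l,j)$. Pinsker's and Jensen's inequalities, together with $\sum_lT_l\le T$, bound the average total variation distance by $\sqrt{Tq\alpha^2/(n_0m)}$. Hence the expected fraction of wrong coordinates is at least

$$\frac12\left(1-\sqrt{\frac{Tq\alpha^2}{n_0m}}\right).$$

Comparison with $3/8$ gives

$$T\ge\frac{n_0m}{16q\alpha^2}\ge\frac{n_0\beta m}{64\alpha^2}\ge c\,\frac{n\beta d_k}{\epsilon^2}.\qquad∎$$

## 5. Analysis: the Upper Bound.

We first optimise all utilities of bounded variation at once. We then mix the resulting policies to realise one law from each cell of a partition.

The first part combines known ideas. The accumulated reward is added to the state as in [3]. Common samples are applied to differences of iterates, as in Speedy Q-learning [12]. Steps are capped as in [14]. The optimistic dyadic scheme and its variance control follow Chen, Lu and Zhang [10]. We also refine the utility from stage to stage, which is a form of chaining related to [22]. We give a full proof, since we need the samples to be shared across all utilities and accumulated rewards.

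Notation local to Section 4 is not retained. We prove the statements with $20\epsilon$ in place of $\epsilon$, which affects only constants.

### 5.1. Step 1: Rounding.

Let $H:=\lceil\beta\log(2/\epsilon^2)\rceil$ and $\Delta:=\beta\epsilon^2/(2H)$. Put $\mathcal B:=\Delta\mathbb Z\cap[0,\beta]$ and $B:=|\mathcal B|$. Then $H=O(\beta L)$ and $\log B=O(L)$.

With $\lfloor\cdot\rfloor_\Delta$ denoting rounding down to $\Delta\mathbb Z$, let $\tilde\eta^x_\pi$ be the law of $\tilde Z:=\sum_{t<H}\lfloor\gamma^tR_t\rfloor_\Delta$. Since $0\le Z-\tilde Z\le\beta\epsilon^2$, (2.1) yields

$$\ell_2(\eta_\pi^x,\tilde\eta_\pi^x)\le\sqrt\beta\,\epsilon .\tag{5.1}$$

An extended state is $\bar x=(x,t,b)\in\mathcal X\times\{0,\dots,H\}\times\mathcal B$. It is terminal if $t=H$. Otherwise, a sample $(r,x')$ at $(x,a)$ sends it to

$$\big(x',\ t+1,\ \min\{b+\lfloor\gamma^tr\rfloor_\Delta,\max\mathcal B\}\big).$$

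Starting from $(x,0,0)$, the final value of $b$ is $\tilde Z$. We write $Pf(\bar x,a)$ and $\operatorname{Var}f(\bar x,a)$ for the mean and variance of $f$ at the successor.

Let $\mathcal V$ be the convex set of functions $u:\mathcal B\to\mathbb R$ with $u(0)=0$ and total variation at most $1$.

**LEMMA 5.1.** *From $O(HL^4/\epsilon^2)$ sweeps, one can compute numbers $V_u(x)$ and policies $\pi_u$ such that, with probability at least $1-\delta$, for all $u\in\mathcal V$ and all $x$,*

$$\sup_\pi\langle u,\tilde\eta_\pi^x\rangle\le V_u(x)\le\langle u,\tilde\eta^x_{\pi_u}\rangle+3\epsilon .$$

Steps 2 to 4 prove this lemma.

### 5.2. Step 2: The Iteration.

Let $J:=\lceil\log_2(1/\epsilon)\rceil$, and let $K$ be the least power of two with $K\ge2H$. Put $\Gamma:=J+\log_2K$ and $\kappa_j:=8\cdot2^{-j}/K$.

Decompose $u=u^+-u^-$ into nondecreasing functions with $u^\pm(0)=0$ and $\max u^++\max u^-\le1$. The *$j$-th code* of $u$ is the pair $(\lfloor2^ju^+\rfloor,\lfloor2^ju^-\rfloor)$. It determines all earlier codes. It has at most $2^j$ unit jumps in total, so there are at most $(2B)^{2^j}$ such codes. Define

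$$u_j:=2^{-j}\big(\lfloor2^ju^+\rfloor+1-\lfloor2^ju^-\rfloor\big),\qquad\text{so that}\quad u\le u_j\le u+2\cdot2^{-j}.$$

Stage $j$ produces iterates $V_{j,0}\ge\dots\ge V_{j,K}$ with decrements at most $\kappa_j$. A *block* is a pair $(j,I)$, where $I=(i_0,i_1]$ is a dyadic subinterval of $(0,K]$ with integer endpoints. Its difference $D:=V_{j,i_0}-V_{j,i_1}$ takes values in $[0,\rho]$, where $\rho:=|I|\kappa_j$.

Each block has its own batch of $m$ sweeps, shared by all utilities, where

$$m:=\Big\lceil\frac{2|I|\lambda_j}{\theta^2}\Big\rceil,\qquad\lambda_j:=2^j\log(2B)+\log\frac{10nHBJK}\delta,\qquad\theta:=\frac1{216\,\Gamma}\begin{cases}1,&|I|<K,\\2^{j-J},&|I|=K.\end{cases}$$

Since $\lambda_j=O(2^jL)$ and $\Gamma=O(L)$, the blocks with $|I|<K$ use $O(KL^4/\epsilon)$ sweeps in total. The full blocks use $O(KL^3\sum_j2^j4^{J-j})=O(KL^3/\epsilon^2)$.

With the sample mean $\hat PD$ and unbiased sample variance $\widehat{\operatorname{Var}}D$ from the batch, set

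$$\underline PD:=\hat PD-\sqrt{\frac{2\lambda_j\widehat{\operatorname{Var}}D}m}-\frac{7\rho\lambda_j}{3(m-1)}.$$

The blocks *active* at step $(j,i)$ are the full blocks of the earlier stages, together with the blocks of stage $j$ that partition $(0,i-1]$ according to the binary expansion of $i-1$, longest first. There are at most $\Gamma$ of them, and their differences sum to $1-V_{j,i-1}$.

**Algorithm 5.1.** Chained dyadic iteration for $u\in\mathcal V$.

1. Set $V_{0,K}:=1$.
2. For $j=1,\dots,J$, set $V_{j,0}:=V_{j-1,K}$, and for $i=1,\dots,K$:
   - set $Q_{j,i}:=1-\sum_{\text{active}}\underline PD$ at non-terminal states;
   - set $Q_{j,i}((x,H,b),a):=u_j(b)$ at terminal states;
   - set $V_{j,i}:=\max\{V_{j,i-1}-\kappa_j,\ \min\{V_{j,i-1},\max_aQ_{j,i}(\cdot,a)\}\}$.
3. Return $V_u(x):=V_{J,K}(x,0,0)$.

### 5.3. Step 3: Concentration.

We use Theorems 4 and 10 of Maurer and Pontil [16]. For $m\ge2$ independent copies of a variable in $[0,\rho]$, they give, with probability at least $1-5e^{-\lambda}$,

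$$|\text{sample mean}-\text{mean}|\le\sqrt{\frac{2\lambda\widehat{\operatorname{Var}}}m}+\frac{7\rho\lambda}{3(m-1)},\qquad\sqrt{\widehat{\operatorname{Var}}}\le\sqrt{\operatorname{Var}}+\rho\sqrt{\frac{2\lambda}{m-1}} .$$

The difference of a block $(j,I)$ depends only on the $j$-th code and on other batches. We may therefore take a union bound over the codes, the fewer than $2JK$ blocks, and the $nHB$ non-terminal extended pairs. With probability at least $1-\delta$, all blocks and utilities satisfy

$$0\le PD-\underline PD\le3\sqrt{\frac{\lambda_j\operatorname{Var}D}m}+\frac{15\rho\lambda_j}m\le\theta\Big(\frac{\operatorname{Var}D}\rho+\frac{9\rho}{|I|}\Big).\tag{5.2}$$

The last step uses the inequality of arithmetic and geometric means and the choice of $m$. From now on, fix data for which (5.2) holds.

By (5.2), $Q_{j,i}\ge PV_{j,i-1}$. Induction shows that every iterate satisfies

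$$V_{j,i}\ge\max_aPV_{j,i}\ \text{ at non-terminal states},\qquad V_{j,i}\ge u\ \text{ at terminal states}.\tag{5.3}$$

Indeed, $V_{j,i}\ge\min\{V_{j,i-1},\max_aQ_{j,i}\}$. At non-terminal states this is at least $\max_aPV_{j,i-1}\ge\max_aPV_{j,i}$, and at terminal states it is at least $u$. Thus $V_{J,K}$ is a supermartingale along any policy, which proves the first inequality of Lemma 5.1.

### 5.4. Step 4: The Policy and Its Error.

Let $\pi_0$ be arbitrary. The policy $\pi_j$ keeps a counter $i$, initially $K$, and proceeds as follows at an extended state $\bar x$.

- If $V_{j,i}(\bar x)=V_{j,i-1}(\bar x)-\kappa_j$, it *pauses*: the counter decreases by one without any interaction.
- Otherwise, if $\bar x$ is terminal, it *stops*, and later actions are arbitrary.
- Otherwise it *moves*: it plays a maximiser of $Q_{j,i}(\bar x,\cdot)$, and the counter decreases by one.

If the counter reaches zero, $\pi_{j-1}$ takes over. Let $U_j(\bar x)$ be the expected terminal value of $u$ under $\pi_j$. We prove by induction that

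$$V_{j,K}\le U_j+3\cdot2^{-j}.\tag{5.4}$$

This holds for $j=0$, and for $j=J$ it completes the proof of Lemma 5.1 with $\pi_u:=\pi_J$.

Let $\bar X_i$ be the state at counter value $i$, kept fixed after a stop. At a move with action $a$, put $e_i:=(Q_{j,i}-PV_{j,i-1})(\bar X_i,a)\ge0$, and otherwise put $e_i:=0$. Let $\mathcal E:=\mathbb E\sum_ie_i$.

At a move or a stop, $V_{j,i}(\bar X_i)\le\max_aQ_{j,i}(\bar X_i,a)$. Telescoping up to the counter value $\iota$ at which the run stops or hands over gives

$$V_{j,K}(\bar x)\le\mathbb E\big[V_{j,\iota}(\bar X_\iota)-\kappa_j\cdot\#\text{pauses}\big]+\mathcal E .$$

If the run stops, then $V_{j,\iota}\le u_j\le u+2\cdot2^{-j}$ at $\bar X_\iota$. If it hands over, it has made at most $H\le K/2$ moves and hence at least $K/2$ pauses. By the induction hypothesis, the bracket is then at most $U_{j-1}(\bar X_0)+6\cdot2^{-j}-4\cdot2^{-j}$. Hence $V_{j,K}\le U_j+2\cdot2^{-j}+\mathcal E$, and it remains to show that $\mathcal E\le2^{-j}$.

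Consider a block $(j',(i_0,i_1])$ that is active during stage $j$. It is active on an interval $\mathcal I$ of $|I|$ counter values, namely $(0,K]$ if $j'<j$ and $(i_1,i_1+|I|]$ if $j'=j$. Let $W$ be either $V_{j',i_0}$ or $V_{j',i_1}$. For $i\in\mathcal I$ and for the value just below $\mathcal I$, the caps on the decrements give $0\le W-V_{j,i}\le2\rho$. For $j'<j$, this uses $\sum_{j''\ge j'}K\kappa_{j''}\le2\rho$. Define

$$S_i:=2\rho-(W-V_{j,i})(\bar X_i)\in[0,2\rho].$$

Without a move, $S_{i-1}\ge S_i$. At a move, (5.3) for $W$ shows that the conditional mean of $S_{i-1}$ is at least $S_i-e_i$. Therefore

$$\mathbb E[S_{i-1}^2\mid\text{past}]-S_i^2\ge\operatorname{Var}(W-V_{j,i-1})-4\rho e_i,$$

where the variance is taken at the current state and action.

Sum over $\mathcal I$, and write $\mathcal E_{\mathcal I}:=\mathbb E\sum_{i\in\mathcal I}e_i$. The expected sum of these variances over the moves is at most $4\rho^2+4\rho\,\mathcal E_{\mathcal I}$. Since $D$ is the difference of the two choices of $W-V_{j,i-1}$, we obtain

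$$\mathbb E\sum_{\text{moves in }\mathcal I}\operatorname{Var}D\le16\rho\,(\rho+\mathcal E_{\mathcal I}).$$

By (5.2), the block contributes at most $\theta(25\rho+16\,\mathcal E_{\mathcal I})$ to $\mathcal E$.

Each earlier full block has $\theta\rho\le8\cdot2^{-j}/(216\Gamma)$. The same bound holds for the sum of $\theta\rho$ over the blocks of stage $j$ of any one length below $K$. At most $\Gamma$ blocks are active at each step. Hence

$$\mathcal E\le\frac{200\cdot2^{-j}+16\,\mathcal E}{216},$$

so $\mathcal E\le2^{-j}$. This proves (5.4) and Lemma 5.1. ∎

### 5.5. Step 5: Realising a Target Law.

Fix data on the event of Lemma 5.1, and let

$$\mathcal K^x:=\{\mu\text{ a law on }\mathcal B:\ \langle u,\mu\rangle\le V_u(x)\text{ for all }u\in\mathcal V\}.$$

This compact set is determined by the data and contains every $\tilde\eta_\pi^x$. We realise its elements by the multiplicative weights method of [20].

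**LEMMA 5.2.** *Fix $x$ and $\mu\in\mathcal K^x$, and let $M\ge2\log(2B)/\epsilon^2$. From $MH$ new sweeps, one can compute a policy $\pi$ that satisfies $\ell_2(\eta^x_\pi,\mu)\le7\sqrt\beta\,\epsilon$ with probability at least $1-(2B+1)e^{-M\epsilon^2/2}$.*

*Proof.* Run exponential weights on the at most $2B$ functions $g=\pm\mathbb 1_{(b,\beta]}\in\mathcal V$, $b\in\mathcal B$. In round $t$, let $f_t\in\mathcal V$ be their weighted average. Simulate $\pi_{f_t}$ from $x$ for $H$ steps, using a new sweep for each step. This gives $\tilde Z_t$ with conditional law $\eta_t:=\tilde\eta^x_{\pi_{f_t}}$. Assign to $g$ the gain $\langle g,\mu\rangle-g(\tilde Z_t)\in[-1,1]$.

The regret is at most $\sqrt{2M\log(2B)}\le M\epsilon$ [8, Theorem 2.2]. By the Hoeffding-Azuma inequality, with the stated probability, the averages over $t$ of $g(\tilde Z_t)-\langle g,\eta_t\rangle$ for every $g$, and of $\langle f_t,\eta_t\rangle-f_t(\tilde Z_t)$, are all at most $\epsilon$. Then, for every $g$,

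$$\frac1M\sum_t\langle g,\mu-\eta_t\rangle\le\frac1M\sum_t\langle f_t,\mu-\eta_t\rangle+3\epsilon\le6\epsilon,$$

where the last step uses $\mu\in\mathcal K^x$ and Lemma 5.1.

Let $\pi$ draw $t$ uniformly at the start and then follow $\pi_{f_t}$. We have shown that $\ell_\infty(\tilde\eta_\pi^x,\mu)\le6\epsilon$. The claim follows from (2.1) and (5.1). ∎

### 5.6. Step 6: The Catalogue.

**LEMMA 5.3.** *The laws on $\mathcal B$ can be partitioned into $\exp(O(d_kL))$ cells such that, for every $\Psi\in\mathcal O_k$, the functional $\Psi\circ\Pi_N$ varies by at most $4\beta\epsilon$ on each cell.*

*Proof.* Rounding $F_\mu$ down to multiples of $\epsilon$ gives at most $(B+1)^{1/\epsilon}$ cells. For finite $N$, rounding $F_{\Pi_N\mu}$ instead gives at most $(1+1/\epsilon)^N$ cells. In either case, the projected laws in a cell are within $\epsilon$ in $\ell_\infty$, and (2.1) applies. It remains to obtain the bound with $\epsilon^{-1/2}$ for $k=2$.

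By Bronshtein's theorem [7], the convex 1-Lipschitz functions on $[0,\beta]$ that vanish at $0$ can be covered by $\exp(O(\epsilon^{-1/2}))$ sets of uniform diameter at most $\beta\epsilon$. Apply this to the functions $G_\mu$. Since $G_{\Pi_N\mu}$ is the linear interpolant of $G_\mu$, two projected laws $\mu,\nu$ from one cell satisfy $G_\nu\le G_\mu+\beta\epsilon$ on $[0,\beta]$, and hence on $[0,\infty)$.

Put $\mu':=(1-\epsilon)\mu+\epsilon\delta_{-\beta}$. For $z\ge0$ we have $G_\mu(z)\le z$, so

$$G_{\mu'}(z)=(1-\epsilon)G_\mu(z)+\epsilon(z+\beta)\ge G_\mu(z)+\beta\epsilon\ge G_\nu(z).$$

For $z<0$, $G_\nu(z)=0$. Risk aversion and $\ell_1(\mu,\mu')\le2\beta\epsilon$ now give $\Psi(\nu)\ge\Psi(\mu')\ge\Psi(\mu)-4\beta\epsilon$. ∎

*Proof of Theorem 3.2.* Apply Lemma 5.1 with $\delta/2$. For each $x$ and each cell that meets $\mathcal K^x$, choose one target in the intersection. Apply Lemma 5.2 to all targets, using the same new sweeps. With $M=O(d_kL/\epsilon^2)$, a union bound shows that all applications succeed with probability at least $1-\delta/2$. The resulting pairs form the catalogue, and the first assertion holds.

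Let $\Psi\in\mathcal O_k$, write $\Phi:=\Psi\circ\Pi_N$, and let $(\pi,\mu)$ be the selected entry. For any policy $\pi'$, the cell of $\tilde\eta^x_{\pi'}$ contains a target $\mu'$. By (5.1) and Lemmas 5.3 and 5.2,

$$\Phi(\eta^x_{\pi'})\le\Phi(\tilde\eta^x_{\pi'})+2\beta\epsilon\le\Phi(\mu')+6\beta\epsilon\le\Phi(\mu)+6\beta\epsilon\le\Phi(\eta_\pi^x)+20\beta\epsilon .$$

The number of sweeps is $O(H(L^4+d_kL)/\epsilon^2)$. ∎

*Proof of Proposition 3.4.* For a fixed $\Psi$, repeat the preceding proof with one target per state, namely a maximiser of $\Phi$ on $\mathcal K^x$. Then $M=O(L/\epsilon^2)$ suffices.

For the second case, let $u\in\mathcal U_1$ have the interpolant $\hat u$. Put $f:=(\hat u-\hat u(0))/(2\beta)\in\mathcal V$ and $A_u:=\hat u(0)+2\beta V_f(x)$. Lemma 5.1 and $0\le Z-\tilde Z\le\beta\epsilon^2$ give

$$\sup_\pi\langle u,\Pi_N\eta^x_\pi\rangle-2\beta\epsilon\le A_u\le\langle u,\Pi_N\eta^x_{\pi_f}\rangle+6\beta\epsilon .$$

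Choose $u\in U$ with $A_u$ within $\beta\epsilon$ of its supremum over $U$. The corresponding policy $\pi_f$ is $9\epsilon$-optimal. ∎

## 6. Conclusions.

The principle that the return distribution costs no more than its mean holds in control for one Lipschitz objective, and for optimising all Lipschitz expected utilities. Under Assumption 1, it fails once the learner must also report the mean returns of these policies, or serve all minima of two utilities, or serve all 2-Lipschitz coherent objectives. The number of atoms then enters linearly, up to $1/\epsilon$ in general and up to $1/\sqrt\epsilon$ under risk aversion.

We have not determined the rate for $n$ below the threshold of Assumption 1, and we have not optimised constants or logarithms. The catalogue of Theorem 3.2 can be exponentially large. It remains open which classes of objectives admit these sample sizes together with polynomial running time.

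## REFERENCES

[1] M. G. Azar, R. Munos, and H. J. Kappen, *Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model*, Mach. Learn., 91 (2013), pp. 325–349.

[2] O. Bastani, Y. J. Ma, E. Shen, and W. Xu, *Regret bounds for risk-sensitive reinforcement learning*, in NeurIPS, 2022.

[3] N. Bäuerle and U. Rieder, *More risk-sensitive Markov decision processes*, Math. Oper. Res., 39 (2014), pp. 105–120.

[4] M. G. Bellemare, W. Dabney, and R. Munos, *A distributional perspective on reinforcement learning*, in ICML, 2017.

[5] A. Ben-Tal and M. Teboulle, *An old-new concept of convex risk measures: the optimized certainty equivalent*, Math. Finance, 17 (2007), pp. 449–476.

[6] M. Böck and C. Heitzinger, *Speedy categorical distributional reinforcement learning and complexity analysis*, SIAM J. Math. Data Sci., 4 (2022).

[7] E. M. Bronshtein, *ε-entropy of convex sets and functions*, Siberian Math. J., 17 (1976), pp. 393–398.

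[8] N. Cesa-Bianchi and G. Lugosi, *Prediction, Learning, and Games*, Cambridge University Press, 2006.

[9] C. Chávez and Y. Li, *Sample complexity for Markov decision processes and stochastic optimal control with static risk measures*, arXiv:2604.04795, 2026.

[10] Z. Chen, C. Lu, and Z. Zhang, *Optimal model-free sample complexity for time-homogeneous MDPs*, arXiv:2612.20059, 2026.

[11] H. Föllmer and A. Schied, *Stochastic Finance: An Introduction in Discrete Time*, De Gruyter, fourth ed., 2016.

[12] M. Ghavamzadeh, H. J. Kappen, M. G. Azar, and R. Munos, *Speedy Q-learning*, in NIPS, 2011.

[13] C. Jin, A. Krishnamurthy, M. Simchowitz, and T. Yu, *Reward-free exploration for reinforcement learning*, in ICML, 2020.

[14] Y. Jin, I. Karmarkar, A. Sidford, and J. Wang, *Truncated variance reduced value iteration*, arXiv:2405.12952, 2024.

[15] F. Lazzati and A. M. Metelli, *Learning utilities from demonstrations in Markov decision processes*, in ICML, 2025.

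[16] A. Maurer and M. Pontil, *Empirical Bernstein bounds and sample variance penalization*, in COLT, 2009.

[17] Y. Peng, L. Zhang, and Z. Zhang, *Statistical efficiency of distributional temporal difference learning and Freedman's inequality in Hilbert spaces*, arXiv:2403.05811, 2024.

[18] M. Rowland, M. G. Bellemare, W. Dabney, R. Munos, and Y. W. Teh, *An analysis of categorical distributional reinforcement learning*, in AISTATS, 2018.

[19] M. Rowland, L. K. Wenliang, R. Munos, C. Lyle, Y. Tang, and W. Dabney, *Near-minimax-optimal distributional reinforcement learning with a generative model*, arXiv:2402.07598, 2024.

[20] U. Syed and R. E. Schapire, *A game-theoretic approach to apprenticeship learning*, in NIPS, 2007.

[21] A. B. Tsybakov, *Introduction to Nonparametric Estimation*, Springer, 2009.

[22] Y. Wang, *Near-minimax sample complexity for multi-objective reinforcement learning under generative models*, arXiv:2611.05562, 2026.

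[23] M. Zurek and Y. Chen, *Bellman residual bracketing: resolving the sample complexity of discounted and average-reward RL*, arXiv:2611.19566, 2026.
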